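# A Short Proof of Convergence for Data-Driven Multi-Stage Linear Optimization

Claude

*Autonomous unpublished manuscript*

Sample robust optimization addresses a multi-stage stochastic linear problem by averaging worst-case costs over small balls around historical sample paths. Bertsimas, Shtern, and Sturt showed that its optimal value is, almost surely, asymptotically enclosed between the values of two perturbations of the stochastic problem. Their proof combines support estimation, concentration in the Wasserstein distance, and a comparison of ambiguity sets. In this paper, we replace all three with one elementary lemma, proved by rounding a function up on a grid and applying Hoeffding's inequality. We obtain the full theorem under weaker assumptions on both the distribution and the radius of the balls.

*Key words*: multi-stage stochastic programming; sample robust optimization; uniform law of large numbers; nonparametric convergence.

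## 1. Introduction

In multi-stage linear optimization, decisions are made over time as uncertain parameters are revealed. When the distribution of these parameters is known only through historical sample paths, it is tempting to minimize the average cost over those paths. This can fail badly, since a decision rule may recognize a historical path from its first observation and then act as if it knew the future.

Bertsimas, Shtern, and Sturt (2018), henceforth BSS, avoid this overfitting by letting an adversary perturb each path within a small ball. Their main result, Theorem 5, gives almost sure asymptotic bounds on the resulting optimal value. It permits integer decisions, discontinuous decision rules, unbounded support, and arbitrary dependence across stages. (Statements and numbering refer to the 2018 manuscript; a revised version was published in 2023.)

The upper bound in that theorem concerns one decision rule at a time and follows from the law of large numbers. The difficulty lies in the lower bound, which must control all decision rules at once. Its proof spans Sections EC.3–EC.5 of BSS. The purpose of this paper is to show that a counting argument suffices. We make the following contributions.

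- We prove a one-sided law of large numbers that is uniform over all measurable functions with a common envelope (Lemma 1). Its proof uses only textbook probability.
- We deduce the theorem of BSS (Theorem 1). The lower bound follows by applying the lemma to the cost of a decision rule and to the indicator of its constraint violations. No result of BSS is invoked.
- As a by-product, which the main proof does not use, the same grid gives sharper forms of Theorems 3 and 4 of BSS (Proposition 1).

Section 2 describes the problem. Section 3 reviews earlier arguments and states our results, and Section 4 concludes. Complete proofs appear in the companion at the end, where Sections EC.1 and EC.2 make up the entire proof of the main theorem.

**Notation.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$ and write $w(\zeta)\equiv\exp(\|\zeta\|)$. The indicator function of a set $V$ is $\mathbb I_V$. Measurable means Borel measurable, and $\inf\emptyset=+\infty$. A statement holds almost surely if it holds on an event of probability one.

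## 2. The Data-Driven Problem

In Section 2.1, we recall the sample robust problem. In Section 2.2, we define the two quantities that bound its optimal value.

### 2.1. Sample Robust Optimization

Let $\xi=(\xi_1,\dots,\xi_T)$ be a random vector with distribution $\mathbb P$, taking values in a measurable set $\Xi\subseteq\mathbb R^d$, and let $S$ be the support of $\mathbb P$. The sample paths $\hat\xi^1,\hat\xi^2,\dots$ are independent copies of $\xi$ with joint law $\mathbb P^\infty$. The empirical distribution of the first $N$ paths is $\hat{\mathbb P}_N$.

A decision rule is a measurable map $x(\zeta)=(x_1,x_2(\zeta_1),\dots,x_T(\zeta_1,\dots,\zeta_{T-1}))$, some of whose components may be required to be integral. Given affine problem data $A(\cdot)$, $b(\cdot)$, and $c(\cdot)$, the cost and the violation set of the rule are

$$f_x(\zeta)\equiv c(\zeta)^\top x(\zeta),\qquad V_x\equiv\{\zeta\in\Xi: A(\zeta)x(\zeta)\not\le b(\zeta)\}.$$

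As in BSS, we fix $L\ge0$ and optimize over the set $\mathcal X_L$ of decision rules satisfying

$$|f_x(\zeta)|\le L\,w(\zeta)\quad\text{for all }\zeta\in\Xi. \tag{EXP}$$

For a radius $\epsilon_N>0$, define

$$\mathcal U_N^j\equiv\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon_N\},\qquad S_N\equiv\bigcup_{j=1}^N\mathcal U_N^j,\qquad R_N(f)\equiv\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U_N^j}f(\zeta).$$

The sample robust problem is

$$\hat J_N\equiv\inf\{R_N(f_x):\ x\in\mathcal X_L,\ V_x\cap S_N=\emptyset\}. \tag{1}$$

### 2.2. The Limiting Problems

The lower bound allows the constraints to fail with vanishing probability:

$$\underline J\equiv\lim_{\rho\downarrow0}\underline J(\rho),\qquad \underline J(\rho)\equiv\inf\{\mathbb E[f_x(\xi)]:\ x\in\mathcal X_L,\ \mathbb P(V_x)\le\rho\}.$$

The upper bound enforces them on the enlarged support $S^\rho\equiv\{\zeta\in\Xi:\|\zeta-\zeta'\|\le\rho\text{ for some }\zeta'\in S\}$:

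$$\bar J\equiv\lim_{\rho\downarrow0}\bar J(\rho),\qquad \bar J(\rho)\equiv\inf\{\mathbb E[\bar f_x(\xi)]:\ x\in\mathcal X_L,\ V_x\cap S^\rho=\emptyset\}.$$

Here $\bar f_x(\zeta)\equiv\lim_{s\downarrow0}\sup\{f_x(\zeta'):\zeta'\in\Xi,\ \|\zeta'-\zeta\|<s\}$ is the upper semicontinuous envelope of the cost. By monotonicity, both limits exist (possibly as $+\infty$), and $\bar J=\inf_{\rho>0}\bar J(\rho)$.

## 3. Convergence Results

Section 3.1 discusses earlier proofs and states our assumptions. Section 3.2 presents the key lemma, and Section 3.3 presents the main theorem. Section 3.4 records the rates that the same method yields.

### 3.1. Related Results and Assumptions

BSS reach the lower bound in four steps.

1. They bound the probability outside $S_N$ by a covering argument in the manner of Devroye and Wise (1980).
2. They place $\mathbb P$ in a 1-Wasserstein ball around $\hat{\mathbb P}_N$, using the concentration theorem of Fournier and Guillin (2015).
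3. They compare worst-case expectations over 1- and $\infty$-Wasserstein balls, using the Richter–Rogosinski theorem.
4. They show that the resulting error decays faster than the largest admissible cost on $S_N$ grows.

The extension to side information by Bertsimas, McCord, and Sturt (2019) also relies on Wasserstein concentration. For two-stage problems, a lower bound follows from the consistency of the sample average approximation (Bertsimas, Shtern, and Sturt 2022; see Dai and Ho 2026 for recent work on that setting). The overfitting described in Section 1 rules out this shortcut for more stages.

The closest precedent for our argument is Xu and Mannor (2012). They bound the generalization error of robust learning algorithms with bounded losses by partitioning the sample space and comparing true and empirical cell probabilities. We borrow this device. The estimate they use, Line (EC.3) below, is the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner 1996, Proposition A.6.6), whose short proof we include. Similar partition arguments go back at least to Dudley (1969) and Devroye (1983). Xu, Caramanis, and Mannor (2012) also prove consistency results for averages of worst-case costs, under continuity assumptions. Our contribution is to show that the partition argument, used in one direction and with a fixed truncation, replaces all four steps above.

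We work under the following assumptions.

**Assumption 1.** $\mathbb E[\exp(\|\xi\|)]<\infty$.

**Assumption 2.** The radii are deterministic, $\epsilon_N\to0$, and $N\epsilon_N^d\to\infty$.

BSS assume that $\mathbb E[\exp(\|\xi\|^a)]<\infty$ for some $a>1$ and that, for some $\kappa>0$,

$$\epsilon_N=\kappa N^{-1/\max\{3,\,d+1\}}. \tag{2}$$

Their first condition implies Assumption 1, because $t\le1+t^a$ for $t\ge0$. Their second implies Assumption 2, because $d<\max\{3,d+1\}$.

### 3.2. A Uniform Guarantee for Decision Rules

Consider the largest amount by which the robust average can underestimate an expectation:

$$\delta_N\equiv\sup\big\{\mathbb E[f(\xi)]-R_N(f):\ f:\Xi\to\mathbb R\text{ measurable},\ |f|\le w\big\}.$$

Taking $f=0$ shows that $\delta_N\ge0$.

**Lemma 1.** *Under Assumptions 1 and 2, $\delta_N\to0$ almost surely.*

*Proof.* Given in Section EC.1. $\square$

The idea is that the ball around a sample path contains the path's entire cell in a grid of diameter $\epsilon_N$. The robust average therefore dominates the ordinary sample average of a step function lying above $f$. A bounded region has only $o(N)$ cells, so $N$ samples suffice to estimate the means of all these step functions simultaneously.

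**Example 1.** Let $\mathbb P$ be uniform on $\Xi=[0,1]^d$, with the $\ell_\infty$ norm. The choice $f=\mathbb I_{\Xi\setminus S_N}$ gives $\delta_N\ge1-N(2\epsilon_N)^d$. Thus Lemma 1 fails if $N\epsilon_N^d\to0$, and $N^{-1/d}$ is the critical scale for the lemma. $\square$

### 3.3. Bounds on the Optimal Objective Value

By the comparison of assumptions in Section 3.1, the next theorem contains Theorem 5 of BSS.

**Theorem 1.** *Under Assumptions 1 and 2, almost surely,*

$$\underline J\le\liminf_{N\to\infty}\hat J_N\le\limsup_{N\to\infty}\hat J_N\le\bar J.$$

*Proof.* Given in Section EC.2. $\square$

The single quantity $\delta_N$ controls both feasibility and cost. Any rule that is feasible for Problem (1) violates the constraints with probability at most $\delta_N$, and its expected cost exceeds its in-sample cost by at most $L\delta_N$.

### 3.4. Rates for Feasibility and Cost

Our proof of Theorem 1 needs no rates of convergence. They are nevertheless available from the same grid.

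**Proposition 1.** *Let Assumption 1 hold, let $\epsilon_N$ be given by (2), and set $a_N\equiv N^{-1/(d+1)}(\log N)^d$. There is a constant $\beta$ such that, almost surely, the following hold for all sufficiently large $N$:*

*(a) $\mathbb P(\Xi\setminus S_N)\le\beta a_N$.*

*(b) For every measurable $f:\Xi\to\mathbb R$ that is bounded on $S_N$,*

$$\mathbb E[f(\xi)\mathbb I_{S_N}(\xi)]\le R_N(f)+\beta\sqrt{a_N}\,\sup_{\zeta\in S_N}|f(\zeta)|.$$

*Proof.* Given in Section EC.3. $\square$

Part (a) implies Theorem 3 of BSS, which gives the rate $o(a_N\log N)$. Part (b) implies their Theorem 4, which has the asymptotically larger factor $N^{-1/((d+1)(d+2))}\log N$ in place of $\beta\sqrt{a_N}$.

## 4. Conclusion

The convergence of sample robust optimization rests on a count: at the scale of the uncertainty sets, every bounded region has far fewer cells than there are sample paths. The proof never uses linearity or the form of the decision rules. It therefore applies unchanged to any fixed family of policies with measurable violation sets and measurable costs satisfying (EXP).

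# Electronic Companion

## EC.1. Proof of Lemma 1 from Section 3.2

We use the inequality of Hoeffding (1963): if $Y_1,\dots,Y_N$ are independent and identically distributed in $[-1,1]$ and $t>0$, then the event $\mathbb E[Y_1]-\frac1N\sum_jY_j\ge t$ has probability at most $e^{-Nt^2/2}$.

**Lemma 1.** *Under Assumptions 1 and 2, $\delta_N\to0$ almost surely.*

*Proof.* Fix $r>0$ large enough that $B\equiv\{\zeta\in\Xi:\|\zeta\|\le r\}$ is nonempty. A deterministic cubic grid cuts $B$ into disjoint nonempty measurable cells $C_1,\dots,C_K$ of diameter at most $\epsilon_N$, with

$$K\le\gamma(1+r/\epsilon_N)^d, \tag{EC.1}$$

where $\gamma$ depends only on $d$ and the norm. Put $D_N\equiv\sum_{k=1}^K|\mathbb P(C_k)-\hat{\mathbb P}_N(C_k)|$.

Let $f:\Xi\to\mathbb R$ be integrable and bounded on $B$. Define $g$ to equal $\sup_{C_k}f$ on each $C_k$ and to equal $f$ outside $B$. Then $f\le g$. Moreover, $g(\hat\xi^j)\le\sup_{\mathcal U_N^j}f$, since $\mathcal U_N^j$ contains $\hat\xi^j$ and any cell in which $\hat\xi^j$ lies. Hence

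$$\mathbb E[f(\xi)]-R_N(f)\ \le\ \int g\,d(\mathbb P-\hat{\mathbb P}_N)\ \le\ D_N\sup_B|f|+\int_{\Xi\setminus B}|f|\,d(\mathbb P+\hat{\mathbb P}_N). \tag{EC.2}$$

Next, $D_N$ is the maximum of $\int\sum_k\sigma_k\mathbb I_{C_k}\,d(\mathbb P-\hat{\mathbb P}_N)$ over the $2^K$ sign vectors $\sigma\in\{-1,1\}^K$. Each integrand takes values in $[-1,1]$, so Hoeffding's inequality and the union bound give

$$\mathbb P^\infty(D_N\ge t)\le2^Ke^{-Nt^2/2}\qquad\text{for all }t>0. \tag{EC.3}$$

By (EC.1) and Assumption 2, $K=o(N)$. The right side of (EC.3) is therefore summable in $N$ for every $t>0$, and the Borel–Cantelli lemma gives $D_N\to0$ almost surely.

Taking the supremum over $|f|\le w$ in (EC.2) and applying the strong law of large numbers, we obtain

$$0\le\delta_N\le e^rD_N+\int_{\Xi\setminus B}w\,d(\mathbb P+\hat{\mathbb P}_N)\ \xrightarrow[N\to\infty]{}\ 2\int_{\{\|\zeta\|>r\}}w\,d\mathbb P\qquad\text{almost surely.}$$

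By Assumption 1, the limit tends to zero as $r\to\infty$ through the integers. $\square$

## EC.2. Proof of Theorem 1 from Section 3.3

We treat the two bounds separately.

**Theorem 1A.** *Under Assumptions 1 and 2, $\underline J\le\liminf_N\hat J_N$ almost surely.*

*Proof.* By Lemma 1, it suffices to consider a data sequence for which $\delta_N\to0$. If $x$ is feasible for Problem (1), then $R_N(\mathbb I_{V_x})=0$. Since $|\mathbb I_{V_x}|\le w$ and $|f_x|\le Lw$, the definition of $\delta_N$ gives

$$\mathbb P(V_x)\le\delta_N,\qquad\mathbb E[f_x(\xi)]\le R_N(f_x)+L\delta_N.$$

Fix $\rho>0$. Once $\delta_N\le\rho$, every such $x$ is feasible for the problem defining $\underline J(\rho)$, and so $\underline J(\rho)\le\hat J_N+L\delta_N$. This inequality also holds when Problem (1) is infeasible. Let $N\to\infty$ and then $\rho\downarrow0$. $\square$

The upper bound follows the argument of BSS (Section EC.5). We use open balls so that measurability is immediate.

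**Theorem 1B.** *Under Assumptions 1 and 2, $\limsup_N\hat J_N\le\bar J$ almost surely.*

*Proof.* We may assume $\bar J<\infty$. Fix $\rho>0$ and $x\in\mathcal X_L$ with $V_x\cap S^\rho=\emptyset$. For each integer $k\ge1$ and $\zeta\in\Xi$, let

$$h_k(\zeta)\equiv\sup\{f_x(\zeta'):\ \zeta'\in\Xi,\ \|\zeta'-\zeta\|<1/k\}.$$

Each set $\{h_k>t\}$ is open in $\Xi$, so $h_k$ is measurable. Also, $|h_k|\le eLw$ and $h_k\downarrow\bar f_x$.

Almost surely, every sample path lies in $S$. Thus, once $\epsilon_N<\min\{\rho,1/k\}$, the rule $x$ is feasible for Problem (1) and $\hat J_N\le\frac1N\sum_jh_k(\hat\xi^j)$. The strong law of large numbers and dominated convergence give

$$\limsup_{N\to\infty}\hat J_N\le\inf_k\mathbb E[h_k(\xi)]=\mathbb E[\bar f_x(\xi)]\qquad\text{almost surely.}$$

Apply this to a deterministic sequence of pairs $(\rho,x)$ along which $\mathbb E[\bar f_x(\xi)]\to\bar J$. $\square$

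## EC.3. Proof of Proposition 1 from Section 3.4

*Proof.* For large $N$, use the cells of Section EC.1 with $r=\log N$. Lines (EC.1)–(EC.3) hold for each pair $(r,N)$, so they remain valid. Markov's inequality gives $\mathbb P(\Xi\setminus B)\le\mathbb E[w(\xi)]/N$.

Let $m_N\equiv\gamma(1+(\log N)/\epsilon_N)^d$, so that $K\le m_N$. By (2), we have $m_N/N=O(a_N)$, and $m_N$ grows at least as fast as a positive power of $N$. In particular, $\sum_N(2/e)^{m_N}<\infty$.

(a) A fixed union of cells with mass at least $m_N/N$ misses all $N$ sample paths with probability at most $e^{-m_N}$. There are at most $2^{m_N}$ unions. By the Borel–Cantelli lemma, almost surely the union of the cells containing no sample path has mass below $m_N/N$ for all large $N$. Every other cell is contained in $S_N$. Therefore

$$\mathbb P(\Xi\setminus S_N)\le\frac{m_N+\mathbb E[w(\xi)]}{N}=O(a_N).$$

(b) With $t=\sqrt{2m_N/N}$, the right side of (EC.3) is at most $(2/e)^{m_N}$. Hence, almost surely, $D_N\le\sqrt{2m_N/N}$ for all large $N$.

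Let $M\equiv\sup_{S_N}|f|$. The function $f\mathbb I_{S_N}$ is bounded in absolute value by $M$ and has the same robust average as $f$. Applying (EC.2) to it, and using $\hat{\mathbb P}_N(\Xi\setminus B)\le\mathbb P(\Xi\setminus B)+D_N$, gives

$$\mathbb E[f(\xi)\mathbb I_{S_N}(\xi)]-R_N(f)\le2M\big(D_N+\mathbb P(\Xi\setminus B)\big)\le2M\left(\sqrt{\frac{2m_N}{N}}+\frac{\mathbb E[w(\xi)]}{N}\right).$$

The last factor is $O(\sqrt{a_N})$ and depends on neither $f$ nor the data. $\square$
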